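# On the cost of debiasing: least-square refitting can square the error of total-variation deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deledalle, Papadakis and Salmon debias anisotropic total-variation (TV) by refitting its constant pieces by least squares. We show that, in deblurring, this step can square the total squared error, up to a factor $N^{o(1)}$. Our example is a binary diagonal band on a periodic grid of $N$ pixels. The blur is Gaussian, with a width equal to a fixed fraction of the image, and the noise is Gaussian with fixed variance. For every regularization parameter between a multiple of $\sqrt{\log N/N}$ and a small constant, the mean square error per pixel of the debiased solution is at least $N^{1/3-o(1)}$. Suitably tuned in the same range, TV has error at most $N^{-1/3+o(1)}$. If the grid is instead refined at a fixed white-noise level and a fixed parameter, the debiased solution diverges for every bounded image.

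## 1 Introduction

Total-variation regularization loses contrast. Deledalle, Papadakis and Salmon [6] correct this by solving a least-square problem on the *model subspace*, which for anisotropic TV consists of the images that are constant on the pieces of the TV solution. They prove that the result is weakly unbiased as soon as the observation operator is invertible on this subspace. They also give a convergent algorithm and illustrate it on Gaussian deblurring. They warn that the mean square error may increase, but do not bound the increase.

It is natural to ask whether their guarantee can be completed by a stability statement. For the LASSO, refitting preserves the usual rates under sparse eigenvalue conditions [1]. Without such conditions, Lederer [13] relates its error to an inverse Gram matrix and shows in simulations that it can be harmful. It may also flip signs [4]. In imaging, refitting on the support is reported to behave well for anisotropic TV, and its known artifacts concern the isotropic case [7, 8]. We are not aware of an earlier proof that it can destroy the consistency of anisotropic TV.

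We prove that it can, on a two-valued image with straight edges and an invertible blur. Regularization and noise both displace the edges slightly. Refitting cannot move them back, since the pieces are frozen. However, TV typically leaves a few isolated *gray pixels* along an oblique edge, and each of them is a piece. Least squares uses these pixels to compensate for the displacement of the whole edge. Roughly speaking, $m$ errors of size $1$ are then joined by a few errors of size $m$.

The closest structural results are those of Duval and Peyré [9, 10], who show that one-dimensional $\ell_1$ deconvolution on thin grids splits spikes between neighboring nodes. The stability of edges is studied in [5] for continuous isotropic TV, and in [11] for anisotropic TV with axis-parallel edges. These works concern the biased solution. We borrow from them the use of a non-degenerate dual certificate, and from [3] the use of Bregman distances.

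Section 3 states the results. Section 4 determines the model subspace of our example, and Sections 5 and 6 prove the lower bounds.

## 2 Background

Let $n$ be odd and $N=n^2$. An image is a real function on the periodic grid $(n^{-1}\mathbb Z/\mathbb Z)^2$. We use the normalized quantities
$$\langle u,v\rangle=\frac1N\sum_xu(x)v(x),\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\langle|u|,1\rangle,$$
$$\mathrm{TV}(u)=\frac1n\sum_{x\sim x'}|u(x)-u(x')|,$$
where the last sum runs over unordered pairs of horizontal or vertical neighbors.

The Gaussian blur $\Phi$ of bandwidth $\tau>0$ multiplies the Fourier mode $e^{2\pi ik\cdot x}$, $|k|_\infty<n/2$, by $e^{-\kappa|k|^2}$, where $\kappa=2\pi^2\tau^2$. It is symmetric and invertible, and we set $K=\Phi^2$. A blurred image is identified with its trigonometric interpolant on the torus, so that $\|\Phi u\|_{C^1}\le C\|u\|_1\le C\|u\|$ uniformly in $n$.

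We observe $f=\Phi u_0+w$, where the entries of $w$ are independent $\mathcal N(0,\sigma^2)$ variables. The coordinates of $w$ in an orthonormal basis have standard deviation $\varepsilon=\sigma/n$. The TV solution is
$$u^\star=\operatorname*{argmin}_u\ \tfrac12\|\Phi u-f\|^2+\lambda\,\mathrm{TV}(u).\tag{1}$$
In the unnormalized convention of [6], the regularization parameter is $n\lambda$.

The *pieces* of $u^\star$ are the connected components of the sets $\{u^\star=t\}$. The model subspace $\mathcal M$ is the space of images that are constant on each piece, and the debiased solution of [6] is
$$\tilde u^\star=\operatorname*{argmin}_{u\in\mathcal M}\|\Phi u-f\|.$$
For anisotropic TV, this is also the CLEAR estimator [7]. We write
$$\Delta=\tilde u^\star-u^\star,\qquad r=f-\Phi u^\star,\qquad \eta=\Phi r/\lambda,\qquad L=\log N,$$
and let $\Pi$ be the orthogonal projector on $\Phi\mathcal M$. Then $\Phi\Delta=\Pi r$, that is,
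$$\langle K\Delta,g\rangle=\lambda\langle\eta,g\rangle\qquad\text{for all }g\in\mathcal M.\tag{2}$$

We use the following standard facts [15, 16]. The map $f\mapsto u^\star$ is continuous and piecewise affine. Around almost every $f$, the locations and signs of the jumps of $u^\star$ are constant, and the Jacobian of $\Phi u^\star$ is $\Pi$. Since $\eta\in\partial\mathrm{TV}(u^\star)$, we have $\mathrm{TV}(u)=\langle r,\Phi u\rangle/\lambda$ for every $u$ with the same signed jumps as $u^\star$. Hence, almost everywhere,
$$\frac{\partial r}{\partial f}=\mathrm{Id}-\Pi,\qquad \nabla_f\mathrm{TV}(u^\star)=\frac{\Phi\Delta}{\lambda}.\tag{3}$$

The mean of $u^\star$ is that of $f$, and comparison with $u=0$ gives $\lambda\mathrm{TV}(u^\star)\le\|f\|^2/2$. So when $n\lambda\ge1$,
$$\|u^\star\|_\infty\le\|f\|+n\mathrm{TV}(u^\star)\le\|f\|+N\|f\|^2.\tag{4}$$

Our first lemma shows that there are few pieces.

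**Lemma 1.** *Assume that $\|u_0\|_\infty\le1$, $n\lambda\ge1$ and $c_0\le\sigma\le n/c_0$. Then, with $C$ depending only on $\tau$ and $c_0>0$,*
$$\mathbb P(\dim\mathcal M>CL)\le CN^{-7},\qquad \mathbb E(\dim\mathcal M)^2\le CL^2.$$

*Proof.* Let $P$ be the projector on the frequencies with $e^{-\kappa|k|^2}<N^{-10}$. There are at most $CL$ other frequencies, so $\dim\mathcal M=\operatorname{tr}\Pi\le CL+\operatorname{tr}(P\Pi)$. Stein's lemma [14] and (4) give
$$\varepsilon^2\,\mathbb E\operatorname{tr}(P\Pi)=\mathbb E\langle Pw,\Phi u^\star\rangle\le N^{-10}\,\mathbb E\big[\|w\|\|u^\star\|\big]\le CN^{-9}\sigma(1+\sigma^2).$$
The nonnegative variable $\operatorname{tr}(P\Pi)$ therefore has mean at most $CN^{-7}$. Markov's inequality and $\dim\mathcal M\le N$ give both claims. ∎

## 3 Risk of the debiased solution

We use the coordinates $s=x_1+x_2\in(-\frac12,\frac12]$ modulo $1$ and $y=x_2$. For $0<\theta<\frac12$, let $B=(-\theta/2,\theta/2)$, and let $u_B=\mathbf 1_B(s)$ be the *diagonal band*. On functions of $s$, the operator $K$ has the Fourier multipliers of the periodic Gaussian
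$$G(s)=\sum_{l\in\mathbb Z}e^{-4\kappa l^2}e^{2\pi ils}.$$
We assume that the band is not too thin:
$$\theta\,\big(G(0)+G(\theta)\big)>1.\tag{H}$$

*Examples.* Since $G(0)\ge1/(2\tau\sqrt{2\pi})$, condition (H) holds whenever $6\tau\le\theta<\frac12$. For any $\tau$, it holds when $\theta$ is close enough to $\frac12$, because $G(0)+G(\frac12)>2$.

Let $R(u)=N\,\mathbb E\|u-u_0\|^2$ be the expected squared error summed over all pixels.

**Theorem 1.** *Fix $\tau,\sigma>0$ and $\theta\in(0,\frac12)$ satisfying (H), and let $u_0=u_B$. There are constants $c,C>0$ such that the following holds for all odd $n\ge C$ and all $\lambda$ with*
$$C\sigma\sqrt{\log N/N}\le\lambda\le c.$$
*Set $m=N\lambda+\sigma\sqrt{N/\lambda}$. Then:*

1. *$R(u^\star)\le Cm\log(1/\lambda)$.*
2. *$R(\tilde u^\star)\ge m^2e^{-C\sqrt{\log N}}$.*
3. *With probability at least $1-C\sqrt\lambda$, the solution $u^\star$ consists of two large pieces and between $1$ and $C\log N$ single pixels, and*
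$$\|u^\star\|_\infty\le2,\qquad\|\tilde u^\star\|_\infty\ge cN\lambda/\log N.$$

In particular, $R(\tilde u^\star)\ge R(u^\star)^2N^{-o(1)}$. Since $m\ge(\sigma N)^{2/3}$, we also have
$$\mathbb E\|\tilde u^\star-u_0\|^2\ge N^{1/3-o(1)}\quad\text{for every $\lambda$ in this range,}$$
whereas $\lambda=N^{-1/3}$ gives $\mathbb E\|u^\star-u_0\|^2\le CN^{-1/3}\log N$.

The second result concerns grid refinement in the white-noise model, where $\varepsilon$ is fixed rather than $\sigma$. It needs no geometric assumption on the image.

**Theorem 2.** *Fix $\tau,\lambda,\varepsilon>0$ and let $\sigma=\varepsilon n$. There are constants $c,C>0$ such that, for all odd $n\ge C$ and every image with $\|u_0\|_\infty\le1$,*
$$\mathbb E\|u^\star-u_0\|^2\le C\qquad\text{and}\qquad\mathbb E\|\tilde u^\star-u_0\|^2\ge cN/\log N.$$

The constant $c$ of Theorem 2 comes from an event whose probability may be very small. By contrast, the failure in Theorem 1 is typical.

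## 4 Structure of the biased solution

This section and Section 5.1 are deterministic. We take $f=\Phi u_B+w$ and assume (H). The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\tau$ and $\theta$, and $\rho>0$ is small enough in terms of them. We assume
$$\lambda\le\rho^2,\qquad 1/n\le\rho^2\lambda,\qquad w\in W,\tag{5}$$
where
$$W=\big\{w_1+w_2:\ \|w_1\|\le\rho\lambda,\ \ \|\Phi w_2\|_{C^1}\le\rho^2\lambda^2\big\}.$$

### 4.1 The limit certificate

Let $I=\int_0^\theta G$. For $\alpha>0$, define a measure on the circle by
$$\mu=(\alpha\mathbf 1_B+\gamma)\,ds-\beta(\delta_{\theta/2}+\delta_{-\theta/2}),\qquad \beta=\frac{\alpha(I-\theta)}{G(0)+G(\theta)-2},\qquad\gamma=2\beta-\alpha\theta.$$
Set $\eta_0=G*\mu$. This function is even, has mean zero and vanishes at $\pm\theta/2$.

**Lemma 2.** *The function $\eta_0$ is positive on $B$ and negative outside $\overline B$, and $A:=-\eta_0'(\theta/2)>0$.*

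*Proof.* We have $G'<0$ on $(0,\frac12)$ and $\int_0^{1/2}G=\frac12$, so $\theta<I<\frac12$. Together with (H), this gives $\beta>0$, $\gamma<0$ and $\alpha+\gamma>0$. Thus $\mu$ has positive density on $B$ and negative density outside $\overline B$.

For $s\in[0,\frac12]$ we have $\eta_0(s)=\int_0^{1/2}Z(s,t)\,d\mu(t)$, where $Z(s,t)=G(s-t)+G(s+t)$. This kernel is the transition density of reflected Brownian motion on $[0,\frac12]$. By the Karlin–McGregor theorem [12], it satisfies $Z(s,t)Z(s',t')\ge Z(s,t')Z(s',t)$ for $s<s'$ and $t<t'$. Hence $\partial_s\log Z(s,t)$ is nondecreasing in $t$. For $0<s<\frac12$ it is not constant, being negative at $t=0$ and positive at $t=\frac12$. It follows that
$$\frac{d}{ds}\frac{\eta_0(s)}{Z(s,\theta/2)}=\int_0^{1/2}\frac{Z(s,t)}{Z(s,\theta/2)}\Big(\partial_s\log Z(s,t)-\partial_s\log Z(s,\theta/2)\Big)d\mu(t)<0.$$
Since $\eta_0(\theta/2)=0$, this proves the lemma. ∎

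We choose $\alpha$ so that $\int_B\eta_0=4=\mathrm{TV}(u_B)$, and define the image
$$p=\sum_{|l|<n/2}e^{-2\kappa l^2}\hat\mu_l\,e^{2\pi ils}.$$
It has mean zero, and satisfies $\|p\|\le C$ and $\|\Phi p-\eta_0\|_{C^1}\le C/n^2$.

### 4.2 The model subspace

Let $h=u^\star-u_B$.

**Proposition 1.** *Under (5),*
$$\|\eta-\eta_0\|_{C^1}\le C\rho,\qquad\|\Phi h\|\le C\lambda.\tag{6}$$
*Moreover, $u^\star=a+bv$ with $0<b\le1+C\lambda$, where $0\le v\le1$, $v=1$ on $\{\eta>0\}$ and $v=0$ on $\{\eta<0\}$. We have $\langle\eta,1\rangle=0$, $\langle\eta,v\rangle=4$ and $\mathrm{TV}(u^\star)=4b$.*

*The pieces of $u^\star$ are $\{v=0\}$, $\{v=1\}$, and the individual pixels of $S=\{0<v<1\}$, of which there are at most $2n$.*

We call the elements of $S$ the *gray pixels*.

*Proof.* Let $\operatorname{osc}u=\max u-\min u$. We first replace $\mathrm{TV}$ by $4\operatorname{osc}$ in (1). Until Step 3, the symbols $u^\star$, $h$ and $\eta$ refer to this modified problem, and $b=\operatorname{osc}u^\star$. Its optimality condition is
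$$\langle\eta,u\rangle\le4\operatorname{osc}u\quad\text{for all }u,\qquad\text{with equality at }u^\star.\tag{7}$$

*Step 1: the certificate.* Comparing the objective at $u^\star$ and at $u_B$ gives
$$\tfrac12\|\Phi h\|^2+4\lambda(b-1)\le\langle w,\Phi h\rangle\le\rho\lambda\|\Phi h\|+\rho^2\lambda^2\|h\|_\infty.$$
Also $\|h\|_\infty\le|\langle h,1\rangle|+\operatorname{osc}h\le\|\Phi h\|+b+1$. These two inequalities imply $\|h\|_\infty\le C$ and $b\le1+C\lambda$.

Consider the competitor
$$u_1=-\lambda\gamma+(1-\lambda\alpha)\mathbf 1_{\{|s|<\theta/2+\lambda\beta\}}.$$
For a function $\varphi(s)$, Riemann sums give
$$\langle u_B-u_1,\varphi\rangle=\lambda\int\varphi\,d\mu+O\big((\lambda^2+1/n)\|\varphi\|_{C^1}\big).$$
Applying this to Fourier modes shows that $q=\Phi(u_B-u_1)-\lambda p$ satisfies $\|q\|\le C\rho\lambda$. By Lemma 2, Riemann sums also give
$$\langle\Phi p,u_1\rangle=4\operatorname{osc}u_1+O(\lambda^2+1/n),\qquad\langle\Phi p,u^\star\rangle\le(4+C/n)\operatorname{osc}u^\star.$$
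With (7), we obtain $\langle\eta-\Phi p,u_1-u^\star\rangle\le C(\lambda^2+1/n)\le C\rho^2\lambda$.

Put $z=\Phi(u_1-u^\star)$, so that $\lambda(\eta-\Phi p)=\Phi(q+z+w)$. The last inequality reads $\langle q+z+w,z\rangle\le C\rho^2\lambda^2$. Since $|\langle w,z\rangle|\le\rho\lambda\|z\|+C\rho^2\lambda^2$, we get $\|z\|\le C\rho\lambda$. Both bounds in (6) follow.

*Step 2: the pieces.* By (6), $u^\star$ is not constant. Write $u^\star=a+bv$ with $a=\min u^\star$. Condition (7) gives $\langle\eta,1\rangle=0$ and $4=\langle\eta,v\rangle\le\langle\eta_+,1\rangle\le4$, where $\eta_\pm$ are the positive and negative parts of $\eta$. So $v=1$ where $\eta>0$, and $v=0$ where $\eta<0$.

By (6) and Lemma 2, the interpolant $\eta$ has exactly two zeros along each row and each column. They are simple and lie within $C\rho$ of $s=\pm\theta/2$. Therefore $v$ has variation $2$ along each row and column, and $\mathrm{TV}(u^\star)=4b$. It also follows that $|S|\le2n$ and that no two gray pixels are adjacent.

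In each row, $\{v=1\}$ is an interval containing the pixels with $|s|\le\theta/4$. These central pixels form a connected set, so $\{v=1\}$ is connected. The same argument applies to $\{v=0\}$.

*Step 3: return to TV.* It remains to prove that $\langle\eta,u\rangle\le\mathrm{TV}(u)$ for every $u$. Equality holds at $u^\star$, so this will show that $u^\star$ is the unique solution of (1).

We split $\eta_+$ into two nonnegative images $\eta_+^{\rm r}+\eta_+^{\rm c}$, such that every row of $\eta_+^{\rm r}$ and every column of $\eta_+^{\rm c}$ has mean $2$. The row means $m_{\rm r}(x_2)$ and column means $m_{\rm c}(x_1)$ of $\eta_+$ are $4+O(\rho)$, and both average to exactly $4$. Let $\chi(s)$ be the indicator of $\{|s|\le\theta/4\}$, scaled to have mean $1$ on the grid. We look for
$$\eta_+^{\rm r}=\tfrac12\eta_++\chi(x_1+x_2)\big(\varphi_1(x_1)+\varphi_2(x_2)\big).$$
In terms of the symmetric stochastic matrix $T(t,t')=\chi(t+t')/n$, the constraints are
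$$\varphi_2+T\varphi_1=2-m_{\rm r}/2,\qquad \varphi_1+T\varphi_2=m_{\rm c}/2-2.$$

We have $T^2(t,t')\ge c/n$ when $|t-t'|\le\theta/4$. So a fixed power of $T^2$ has all its entries at least $c/n$, and contracts the sup norm of zero-mean vectors by a factor $1-c$. Hence $\mathrm{Id}-T^2$ has a uniformly bounded inverse on these vectors, and the system has a solution with $\|\varphi_i\|_\infty\le C\rho$. Since $\eta_+\ge c$ on the support of $\chi$, both parts are nonnegative, and they are positive exactly where $\eta>0$.

Split $\eta_-$ in the same way, with $\chi$ centered at $s=\frac12$. The variation along a periodic row or column is at least twice the oscillation, so
$$\langle\eta,u\rangle=\langle\eta_+^{\rm r}-\eta_-^{\rm r},u\rangle+\langle\eta_+^{\rm c}-\eta_-^{\rm c},u\rangle\le\frac2n\sum_{\rm rows}\operatorname{osc}(u|_{\rm row})+\frac2n\sum_{\rm columns}\operatorname{osc}(u|_{\rm column})\le\mathrm{TV}(u).\qquad∎$$

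### 4.3 Displacement of the edges

Denote the zeros of $\eta$ in row $y$ by $\pm(\theta/2+d_\pm(y))$. Set $d=(d_+,d_-)$ and $\|d\|^2=n^{-1}\sum_y|d(y)|^2$. Proposition 1 gives
$$|d_\pm|\le C\rho,\qquad\eta(\pm\theta/2,y)=(A+O(\rho))\,d_\pm(y),\qquad\|v-u_B\|_1\le C(\|d\|+1/n).\tag{8}$$
It also gives, for each row and each function $\varphi(s)$,
$$\frac1n\sum_s(v-u_B)(s,y)\varphi(s)=d_+(y)\varphi(\tfrac\theta2)+d_-(y)\varphi(-\tfrac\theta2)+O\big((|d(y)|^2+1/n)\|\varphi\|_{C^1}\big).\tag{9}$$

If $(\eta,v,d)$ and $(\eta',v',d')$ come from two noises in $W$, then $\langle\eta,v-v'\rangle=\langle|\eta|,|v-v'|\rangle\ge0$, and
$$c\|d-d'\|^2-C/n^2\le\langle\eta,v-v'\rangle\le C\|d-d'\|^2+C/n^2.\tag{10}$$
Indeed, in each row, $|v-v'|$ equals $1$ strictly between corresponding zeros and vanishes outside the closed intervals that they bound. On these intervals, $|\eta|$ is comparable to the distance to its zero. The same argument applies when the first triple is $(\eta_0,u_B,0)$. In particular, $D:=\langle\eta_0,u_B-v\rangle\ge0$ is comparable to $\|d\|^2$, up to $O(n^{-2})$.

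For a function $\varphi$ on the torus and $|j|<n/2$, define its Fourier coefficients along the two edges by
$$\varphi[j]=\frac1n\sum_y\big(\varphi(\theta/2,y),\,\varphi(-\theta/2,y)\big)e^{-2\pi ijy}\in\mathbb C^2.$$
We set $g_j=e^{-\kappa j^2}$ and $\ell=\log(1/\lambda)$, and define a seminorm $Y$ by
$$Y(w)^2=\sum_{0<|j|<n/2}\frac{|(\Phi w)[j]|^2}{(\lambda+g_j)^2}.$$

**Lemma 3.** *Under (5), we have $|a|+|b-1|+\|d\|^2\le C\lambda$ and*
$$cY(w)-C\lambda\ell\le\|d\|\le CY(w)+C\lambda\ell.\tag{11}$$
*With the deterministic number $c_n=\langle\eta_0,u_B\rangle=4+O(1/n)$,*
$$c_n(b-1)=bD+\langle p,w\rangle-4\alpha\lambda+O(\lambda\|d\|+\lambda^2).\tag{12}$$

*Proof.* Since $h=a+(b-1)u_B+b(v-u_B)$,
$$\langle p,\Phi h\rangle=c_n(b-1)-bD+O(n^{-2}).\tag{13}$$
The left side is $O(\lambda)$, while $D\ge0$ and $b\le1+C\lambda$. So $|b-1|+D\le C\lambda$, and then $\|d\|^2\le C\lambda$.

Next, $\Phi h=w-r$, and $\langle p,r\rangle=\lambda\iint\eta\,d\mu\,dy$. By (8), $\langle\eta,1\rangle=0$ and $\langle\eta,v\rangle=4$, this double integral equals $4\alpha+O(\|d\|+1/n)$. Substituting in (13) proves (12).

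Let $\hat d(j)=n^{-1}\sum_yd(y)e^{-2\pi ijy}$, and let $V_l=(e^{i\pi l\theta},e^{-i\pi l\theta})$, viewed as a column vector. The Fourier coefficient $\hat h_{(1,1)}$ is $O(\lambda)$ by (6), so (9) gives $V_1^*\hat d(0)=O(\lambda)$. The vector $\hat d(0)$ is real, and $\sin\pi\theta\cos\pi\theta\ne0$. Hence $\hat d(0)=O(\lambda)$. Using $\langle h,1\rangle=O(\lambda)$ and (9) again, we get $a=O(\lambda)$.

Now let $0<|j|<n/2$. For every frequency $k$ with $k_2-k_1\equiv j\pmod n$, (9) gives
$$\hat h_k=b\,V_{k_1}^*\hat d(j)+O\big((1+|k_1|)\lambda\big).$$
Let $H_j=\sum_ke^{-2\kappa|k|^2}V_{k_1}V_{k_1}^*$, summed over these frequencies. From $2|k|^2=(k_1+k_2)^2+(k_2-k_1)^2$ and $|k_2-k_1|\ge|j|$, we obtain
$$cg_j\,\mathrm{Id}\preceq H_j\preceq Cg_j\,\mathrm{Id},\qquad\sum_k(1+|k_1|)e^{-2\kappa|k|^2}\le C(1+|j|)g_j.\tag{14}$$
For the lower bound, keep two consecutive values of $k_1$ with $k_2-k_1=j$ and $|k_1+k_2|\le2$, and use $|\det(V_l,V_{l+1})|=2\sin\pi\theta$.

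By (8) and Parseval's identity, $\eta[j]=A\hat d(j)+\zeta_j$ with $\sum_j|\zeta_j|^2\le C\rho^2\|d\|^2$. The equation $\lambda\eta=\Phi w-Kh$ thus becomes
$$(\lambda A\,\mathrm{Id}+bH_j)\,\hat d(j)=(\Phi w)[j]-\lambda\zeta_j+O\big((1+|j|)g_j\lambda\big).$$
Both eigenvalues of the Hermitian matrix on the left are comparable to $\lambda+g_j$. The sequence $(1+|j|)g_j/(\lambda+g_j)$ has Euclidean norm at most $C\ell$. Solving for $\hat d(j)$ and summing the squares, including $j=0$, gives (11) up to an error $C\rho\|d\|$. This error is absorbed for small $\rho$. ∎

## 5 Debiasing the diagonal band

Before proving Theorem 1, we establish two properties of the gray pixels: they carry a large part of the correction $\Delta$, and they are rarely absent.

### 5.1 The gray pixels

Let $\nu=\|\Delta\mathbf 1_S\|_1$. Then
$$\nu\le\frac{|S|}{N}\|\Delta\|_\infty,\qquad\nu\le\sqrt{\frac{|S|}N}\,\|\Delta\|.\tag{15}$$

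**Lemma 4.** *Under (5), $\|\Delta\|_1\le C(\lambda+\nu)$. If $S\ne\emptyset$, then $\nu\ge c\lambda$.*

*Proof.* Outside $S$, we can write $\Delta=a_1+b_1v$. By (2) with $g=1$, the image $\Delta$ has mean zero. So $\Delta-b_1(v-\langle v,1\rangle)$ has mean zero and is constant outside $S$. Its $\|\cdot\|_1$ norm is therefore at most twice that of its restriction to $S$:
$$\|\Delta-b_1(v-\langle v,1\rangle)\|_1\le2\nu+4|b_1|/n.\tag{16}$$
With (8), this gives, uniformly over the pixels,
$$K\Delta=b_1(G*\mathbf 1_B-\theta)+O(\nu+\rho|b_1|).$$
Taking $g=v$ in (2) yields
$$4\lambda=b_1\int_B(G*\mathbf 1_B-\theta)+O(\nu+\rho|b_1|).\tag{17}$$
The integral is positive by Parseval's identity. Hence $|b_1|\le C(\lambda+\nu)$, and (16) gives the first claim.

If $x\in S$, then $\eta(x)=0$ and $\mathbf 1_{\{x\}}\in\mathcal M$, so (2) gives $K\Delta(x)=0$. As $x$ lies within $C\rho$ of an edge,
$$0=b_1(I-\theta)+O(\nu+\rho|b_1|).$$
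Since $I>\theta$, we get $|b_1|\le C\nu$. Now (17) gives $\lambda\le C\nu$. ∎

To show that gray pixels exist, we perturb the data in a direction that translates one edge:
$$e=\sum_{|l|<n/2}e^{-2\kappa l^2}e^{2\pi il(s-\theta/2)}.$$
This image satisfies $1\le\|e\|\le C$ and $\langle e,g\rangle=n^{-1}\sum_y(\Phi g)(\theta/2,y)$ for every image $g$.

**Lemma 5.** *Assume the conditions on $\lambda$ and $n$ in (5). On almost every line parallel to $e$, each segment $\{w+t'e:0\le t'\le t\}$ contained in $W$ satisfies*
$$\big|\{t'\in[0,t]:\ S=\emptyset\text{ at }w+t'e\}\big|\le C(t\sqrt\lambda+\lambda/n).$$

*Proof.* Use primes for quantities at $w+te$. The vectors $r'-r$ and $\Phi(u^{\star\prime}-u^\star)$ sum to $te$. Their inner product is
$$\lambda\langle\eta'-\eta,u^{\star\prime}-u^\star\rangle=\lambda b'\langle\eta,v-v'\rangle+\lambda b\langle\eta',v'-v\rangle\ge0.$$
Hence both vectors have norm at most $Ct$, and their inner product is at most $Ct^2$. With (10), this gives
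$$\lambda\|\eta'-\eta\|_{C^1}\le Ct,\qquad\|d'-d\|\le C(t/\sqrt\lambda+1/n).$$
At $s=\theta/2+d_+(y)$, we have $\eta=0$ and $|\eta'|\le C|d_+'(y)-d_+(y)|$. Moving from this point to $s=\theta/2$ and averaging over $y$, we find
$$|\langle e,r'-r\rangle|\le C\lambda\|d'-d\|+Ct\|d\|\le C(t\sqrt\lambda+\lambda/n).$$
On the other hand, by (3) and Fubini's theorem, on almost every line
$$\langle e,r'-r\rangle=\int_0^t\|(\mathrm{Id}-\Pi)e\|^2\,dt',$$
where $\Pi$ is evaluated at $w+t'e$.

It remains to show that the integrand is at least $c$ when $S=\emptyset$. In that case $\Phi\mathcal M=\operatorname{span}(1,\Phi v)$. The unit vector $\varphi=\sqrt2\sin2\pi s$ is orthogonal to $1$ and to $\Phi u_B$, so $\|\Pi\varphi\|\le C\rho$ by (8). Therefore
$$\|(\mathrm{Id}-\Pi)e\|\ge\langle e,\varphi\rangle-C\rho=\sqrt2e^{-2\kappa}\sin\pi\theta-C\rho\ge c.\qquad∎$$

### 5.2 Proof of Theorem 1

From now on $\rho$ is fixed, and constants may also depend on $\sigma$. In the range of the theorem, the conditions on $\lambda$ and $n$ in (5) hold, and $\ell\le L$.

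*The noise.* Split $w=w_1+w_2$ with $w_2=Pw$, where $P$ is the projector of Lemma 1. The variable $\|w_1\|^2/\varepsilon^2$ is chi-square with at most $CL$ degrees of freedom, and $\|\Phi w_2\|_{C^1}\le CN^{-9}\|w\|$. Since $\lambda$ is at least a large multiple of $\varepsilon\sqrt L$, chi-square tail bounds give
$$\mathbb P(w\notin\tfrac12W)\le CN^{-10}.\tag{18}$$

Let $\omega_j=\sqrt{g_j}/(\lambda+g_j)$ and $\omega=\max_{j\ge1}\omega_j$. The first index $j_0$ with $g_{j_0}\le\lambda$ satisfies $j_0\le C\sqrt L$ and $g_{j_0}\ge\lambda e^{-C\sqrt L}$. The maximum is attained at some $j_*\le j_0$, and
$$\lambda^{-1/2}e^{-C\sqrt L}\le\omega\le\lambda^{-1/2}.\tag{19}$$
Furthermore, $\omega_j^2$ is comparable to $\min(1/g_j,\,g_j/\lambda^2)$, and $g_{j+1}\le e^{-\kappa}g_j$. So $\sum_{j\ge1}\omega_j^2\le C\omega^2$. Since $\mathbb E|(\Phi w)[j]|^2=\varepsilon^2\operatorname{tr}H_j$, (14) yields
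$$\mathbb E\,Y(w)^2\le C\varepsilon^2\omega^2.\tag{20}$$

*Proof of 1.* For $w\in W$, Lemma 3 and (8) give
$$\|h\|^2\le C(\lambda^2+\|v-u_B\|_1)\le C(Y(w)+\lambda\ell).$$
By (4), (18) and the Cauchy–Schwarz inequality, the event $w\notin W$ contributes at most $CN^{-3}$ to $\mathbb E\|h\|^2$. Thus (19) and (20) give $\mathbb E\|h\|^2\le C(\varepsilon/\sqrt\lambda+\lambda\ell)$, which proves 1.

*Proof of 3.* Condition on the component of $w$ orthogonal to $e$, and cut the remaining line into segments of parameter length $\varepsilon$. Since $\varepsilon\|e\|\le\rho\lambda/2$, every segment that meets $\frac12W$ lies in $W$. By Lemma 5, the proportion of such a segment on which $S=\emptyset$ is at most $C(\sqrt\lambda+\lambda/\sigma)\le C\sqrt\lambda$.

The line parameter is Gaussian with standard deviation $\varepsilon/\|e\|$. So the sum over all segments of the length times the maximal density is at most $C$. Hence
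$$\mathbb P(w\in\tfrac12W,\ S=\emptyset)\le C\sqrt\lambda.$$
By Lemma 1 and (18), with probability at least $1-C\sqrt\lambda$ we have $w\in W$ and $1\le|S|\le CL$. On this event, Lemma 3 gives $\|u^\star\|_\infty\le2$. Lemma 4 and (15) give $\|\Delta\|_\infty\ge cN\lambda/L$, which tends to infinity. This proves 3.

*Proof of 2.* Put $Q=(L\,\mathbb E\|\Delta\|^2/N)^{1/2}$. The same event, Lemma 4 and the second bound in (15) give
$$Q\ge c\lambda.\tag{21}$$
We claim that also
$$Q\ge\varepsilon\lambda^{-1/2}e^{-C\sqrt L}.\tag{22}$$
If $\varepsilon\omega\le\lambda\ell$, this follows from (19) and (21). So assume that $\varepsilon\omega>\lambda\ell$. We will show that $\mathrm{TV}(u^\star)$ is sensitive to a strongly blurred frequency. By (3), this forces $\Delta$ to be large.

Choose $k$ with $k_2-k_1=j_*$ and $|k_1+k_2|\le1$, and let $\psi=\sqrt2\cos(2\pi k\cdot x)$. Then
$$\|\psi\|=1,\qquad\langle p,\psi\rangle=0,\qquad Y(\psi)\ge c\omega,\qquad\|\Phi\psi\|_\infty\le C\sqrt{g_{j_*}}\le C/\omega.$$
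By (18) and (20), for a suitable constant $C_1$, the event
$$\Omega=\{w\in\tfrac12W,\ Y(w)\le C_1\varepsilon\omega\}$$
has probability at least $\frac12$. Let $t=C_2\varepsilon$ and $w'=w+t\psi$, with $C_2$ a constant to be chosen. For large $n$ and $w\in\Omega$, the segment $[w,w']$ lies in $W$, and $Y(w')\ge(cC_2-C_1)\varepsilon\omega$.

Subtract the identities (12) at $w'$ and at $w$. The linear terms cancel, and (10) and (11) give
$$c_n(b'-b)\ge c\|d'\|^2-C\|d\|^2-C\lambda^2\ge cY(w')^2-CY(w)^2-C\lambda^2\ell^2.$$
For $C_2$ large enough, it follows that $4(b'-b)\ge\varepsilon^2\omega^2$ on $\Omega$.

Let $F(w)=\mathbf 1_W(w)\|\Delta(w)\|_1$. Since $\mathrm{TV}(u^\star)=4b$, (3) shows that for almost every $w\in\Omega$,
$$\varepsilon^2\omega^2\le\frac1\lambda\int_0^t\langle\Phi\psi,\Delta(w+t'\psi)\rangle\,dt'\le\frac{C}{\lambda\omega}\int_0^tF(w+t'\psi)\,dt'.$$
Taking expectations, we find $t'\in[0,t]$ such that
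$$\mathbb E\,F(w+t'\psi)\ge c\lambda\varepsilon\omega^3.\tag{23}$$

The law of $w+t'\psi$ has a density $\Lambda$ with respect to that of $w$, and $\mathbb E\Lambda^4=e^{6t'^2/\varepsilon^2}\le C$. Lemma 4, (15), Hölder's inequality and Lemma 1 give
$$\mathbb E\,F(w+t'\psi)=\mathbb E[F\Lambda]\le C\lambda+\frac C{\sqrt N}\big(\mathbb E(\dim\mathcal M)^2\big)^{1/4}\big(\mathbb E\|\Delta\|^2\big)^{1/2}\le C(\lambda+Q).$$
Together with (19), (21) and (23), this proves (22).

Since $m=N(\lambda+\varepsilon/\sqrt\lambda)$, the bounds (21) and (22) give $N\,\mathbb E\|\Delta\|^2\ge m^2e^{-C\sqrt L}$. Finally,
$$R(\tilde u^\star)\ge\tfrac12N\,\mathbb E\|\Delta\|^2-R(u^\star).$$
The last term is negligible, by part 1 and $m\ge(\sigma N)^{2/3}$. This concludes the proof. ∎

### 5.3 Refitting with the same subgradient

Brinkmann, Burger, Rasch and Sutour [2] minimize $\|\Phi u-f\|$ over the convex cone $\{u:\mathrm{TV}(u)=\langle\eta,u\rangle\}$, which forbids reversing a jump. Let $\bar u$ be their estimator. It does not suffer from the failure above.

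**Proposition 2.** *Under (H) and (5), $\|\bar u-u^\star\|^2\le C(\lambda^2+1/n)$.*

*Proof.* Equality holds for $\bar u$ in Step 3 of Proposition 1. So in each row and column, $\bar u$ is maximal on $\{\eta>0\}$ and minimal on $\{\eta<0\}$. These two sets are connected. Hence $\bar u$ is constant on each of them, and takes intermediate values on the at most $2n$ remaining pixels. We can therefore write
$$\bar u-u^\star=a_1+b_1v+z,$$
where $z$ is supported on those pixels and $\|z\|_\infty\le b+|b_1|$.

The cone contains $u^\star$, so the optimality of $\bar u$ gives
$$\|\Phi(\bar u-u^\star)\|^2\le\langle r,\Phi(\bar u-u^\star)\rangle=4\lambda b_1.$$
By (8), we also have $|a_1|+|b_1|\le C\|\Phi(\bar u-u^\star)\|+C(1+|b_1|)/n$. Thus $|a_1|+|b_1|\le C\lambda$ and $\|z\|^2\le C/n$. ∎

By (18), this bound holds with probability at least $1-CN^{-10}$ in the setting of Theorem 1.

## 6 Debiasing other images

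At a fixed white-noise level, the data of any bounded image resemble those of a band with probability bounded away from zero. This is what drives Theorem 2.

*Proof of Theorem 2.* Constants may now depend on $\tau$, $\lambda$ and $\varepsilon$. For $J>0$, write $f_{\le J}$ and $f_{>J}$ for the parts of $f$ with frequencies $|k|\le J$ and $|k|>J$.

*Upper bound.* Every moment of $X=\big(\sum_k(1+|k|)^{-4}|\hat f_k|^2\big)^{1/2}$ is bounded uniformly in $n$. The Sobolev inequality on the two-dimensional torus, applied to the piecewise constant extension of an image, gives $\|u-\langle u,1\rangle\|\le C_S\mathrm{TV}(u)$. For $J=C(1+X)$ with $C$ large, we have $\|\Phi f_{>J}\|\le\lambda/(2C_S)$. Comparison with $u=0$ in (1) yields
$$\tfrac12\|\Phi u^\star\|^2+\lambda\mathrm{TV}(u^\star)\le\langle f,\Phi u^\star\rangle\le\|f_{\le J}\|\,\|\Phi u^\star\|+\tfrac\lambda2\mathrm{TV}(u^\star).$$
So $\lambda\mathrm{TV}(u^\star)\le\|f_{\le J}\|^2\le(1+J)^4X^2$. Since $|\langle u^\star,1\rangle|\le X$, we obtain $\mathbb E\|u^\star\|^2\le C$.

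*Lower bound.* Fix $\theta$ satisfying (H), and the corresponding $\rho$. Both estimators are positively homogeneous in $(f,\lambda)$. After multiplying $u_0$, $\varepsilon$ and $\lambda$ by the same small constant, we may assume that $\lambda$ is as small as needed. The conditions on $\lambda$ and $n$ in (5) then hold for large $n$.

Write $f=\Phi u_B+\bar w$. The vector $\bar w$ is Gaussian, with the same covariance as $w$ and a mean of norm at most $2$. For a large fixed $J$, Markov's inequality gives $\|\Phi\bar w_{>J}\|_{C^1}\le\rho^2\lambda^2/2$ with probability at least $\frac12$. The vector $\bar w_{\le J}$ is independent of $\bar w_{>J}$, has fixed dimension and has bounded mean. So $\|\bar w_{\le J}\|\le\rho\lambda/2$ with probability at least $c$, and $\mathbb P(\bar w\in\frac12W)\ge c$.

Let $\mathcal A$ be the set of noises in $W$ for which $S\ne\emptyset$, and let $t=\rho\lambda/(2\|e\|)$. For small $\lambda$ and large $n$, Lemma 5 shows that almost every $\bar w\in\frac12W$ satisfies $\bar w+t'e\in\mathcal A$ for at least half of the values $t'\in[0,t]$. Thus $\mathbb P(\bar w+t'e\in\mathcal A)\ge c$ for some $t'\in[0,t]$. The density of this Gaussian shift has a bounded second moment, so the Cauchy–Schwarz inequality gives $\mathbb P(\bar w\in\mathcal A)\ge c$.

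By Lemma 1, Lemma 4 and (15), we conclude that $\|\Delta\|^2\ge cN/L$ with probability at least $c$. The claim follows from $\mathbb E\|\tilde u^\star-u_0\|^2\ge\frac12\mathbb E\|\Delta\|^2-C$. ∎

## 7 Conclusion

Local affinity and invertibility on the model subspace ensure that least-square refitting is a weak debiasing [6]. We have shown that these assumptions cannot also ensure consistency, even when the original estimator converges at a polynomial rate. On a blurred diagonal band, refitting squares the total error up to a factor $N^{o(1)}$, whereas refitting with the same subgradient stays close to the TV solution with high probability.

Our results concern the reconstruction error under a blur whose width in pixels grows with the resolution. They say nothing about denoising, or about a blur spanning a fixed number of pixels. Theorem 1 does not cover parameters below $C\sigma\sqrt{\log N/N}$ or above a small constant, and we do not prove a matching upper bound on the risk of the debiased solution.
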